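# A proximal heavy ball line-search method with fixed metric follows the subgradient flow on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm Phila of Bonettini, Prato and Rebegoldi admits any bounded nonnegative inertial parameters, including values above one, and controls them only through an Armijo-like line-search. We ask how much of this inertia survives the line-search. The setting is a convex composite problem in a Hilbert space, with a Lipschitz gradient, a fixed metric, and proximal points which are exact or computed by the dual procedure proposed with the algorithm. We prove that products of the accepted inertial parameters decay geometrically, up to a power of the ratio between decrements of the merit function. We deduce that, for every admissible parameter rule, the iterates follow the subgradient flow after a bi-Lipschitz change of time. The squared error is at most a dimension-free multiple of the decrease of the merit function. If a minimizer exists, the iterates converge weakly and the values converge at the rate $o(1/k)$, without Kurdyka–Łojasiewicz or boundedness assumptions. Nonnegativity cannot be dropped: with the periodic parameters $0,-0.7,0.7$, the iterates can be unbounded although every step passes the line-search.

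**Keywords** Inertial methods · Line-search · Subgradient flow · Convex optimization · Weak convergence

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal H} f(x)\equiv f_0(x)+f_1(x), \tag{1}$$

where $\mathcal H$ is a real Hilbert space, both terms are convex, and $f_0$ is smooth. The heavy ball method [19] and its proximal version [16] add to the forward–backward step a multiple $\beta_k$ of the previous displacement. The number $1-\beta_k$ acts as a friction coefficient, and convergence theorems usually impose enough friction through conditions on $\beta_k$.

Bonettini, Prato and Rebegoldi [6] took a different route. With a fixed metric, their algorithm Phila has the form

$$y_k\approx\operatorname{prox}_{\alpha_kf_1}\big(x_k-\alpha_k\nabla f_0(x_k)+\beta_k(x_k-x_{k-1})\big),\qquad x_{k+1}=x_k+\hat\lambda_k(y_k-x_k),$$

where a line-search selects $\hat\lambda_k\in(0,1]$ so as to decrease

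$$\Phi_k=f(x_k)+\tfrac\gamma2\|x_k-x_{k-1}\|^2. \tag{2}$$

Any $\beta_k\in[0,\beta_{\max}]$ is allowed, and the imaging experiments in [6] use $\beta_{\max}=1.5$. Convergence is proved there in $\mathbb R^n$, for bounded sequences, under a Kurdyka–Łojasiewicz (KL) assumption. That assumption can fail for convex functions [4].

The inertia actually used is $b_k=\hat\lambda_k\beta_k$. The line-search does not force $b_k<1$, and it can accept $b_k=2$ forever (Remark 12). This raises a question: *how much inertia can pass through the line-search, and how far can a parameter rule steer the iterates with it?*

**Contribution.** We answer this question for convex problems and a fixed metric. Let $\eta_k=\Phi_{k-1}-\Phi_{k+1}$. Our first result is

$$\prod_{k=m}^{N-1}b_k\le K\rho^{N-m}\Big(\frac{\eta_m}{\eta_N}\Big)^p,\qquad \rho<1 .$$

Thus the line-search creates uniform friction on average, except while the decrements $\eta_k$ are already decaying geometrically.

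The main result describes the whole trajectory. Let $S(t)$ be the flow of $\dot X\in-\partial f(X)$. For every run there are times $t_k$, with increments between $1/K$ and $K$, such that

$$\|x_N-S(t_N-t_m)x_m\|^2\le K(\Phi_{m-1}-\Phi_N)\qquad\text{for all }m<N.$$

Within this error, a parameter rule can change only the speed at which the steepest descent curve is traversed. When minimizers exist, we obtain weak convergence, last-iterate rates, and an equivalence between strong convergence of Phila and of the flow. We also show that negative inertial parameters destroy the tracking estimate in $\mathbb R^2$, and boundedness of the iterates in $\ell^2$.

The constants depend only on the Lipschitz constant and on the scalar inputs of the algorithm. The values produced by the proofs are very large. The results are therefore structural, and they are compatible with the practical gains reported in [6].

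**Related work.** The classical weak convergence theorems for inertial methods require $\sup_k\beta_k<1$ and a summability condition [1, 13]. Attouch and Cabot [2] treat general inertial sequences, under assumptions which include the summability of their products. Here nothing is assumed about these products, and they may diverge. The $O(1/k)$ heavy ball estimates of [9, 23] use inertial parameters below one, as does the recent Armijo analysis in [25]. For line-search methods of the present type, the convex theory of [5] covers $\beta_k=0$. The block version of Phila [20] again uses the KL property to prove convergence of the iterates. The lower bounds in [10, 14] concern worst-case functions for prescribed parameters, whereas our estimates hold on each problem and for adaptive rules.

Relations between proximal sequences and flows are surveyed in [18]. For the implicit Euler scheme, an error estimate of the above form appears in Nochetto, Savaré and Verdi [15], and our final comparison with the flow follows their argument. Kovachki and Stuart [11] relate momentum methods to a rescaled gradient flow, for constant $\beta<1$, small steps and finite time. We know of no earlier tracking or weak convergence theorem for arbitrary bounded nonnegative inertia under sufficient decrease alone. Our proofs also use two familiar devices: iterates serve as comparison points, as in [22], and past subgradients are aggregated, as in [24].

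**Paper organization.** Section 2 collects the background, and Section 3 states the algorithm. Section 4 proves the main result, Theorem 5, and its consequences. Section 5 treats negative inertial parameters, and Section 6 lists open points.

## 2 Preliminaries

### 2.1 Notations

The inner product and norm of $\mathcal H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For integers $m\le N$ we write $[m,N)=\{m,\dots,N-1\}$. Empty products equal one. Given the iterates $x_k$ and the values $\Phi_k$, we put $x_{-1}=x_0$, $\Phi_{-1}=\Phi_0$ and

$$s_k=x_k-x_{k-1},\qquad \eta_k=\Phi_{k-1}-\Phi_{k+1},\qquad E_{k,N}=\Phi_{k-1}-\Phi_N,\qquad u_k(z)=\langle s_k,x_k-z\rangle .$$

We will often use the identity

$$\|x_k-z\|^2-\|x_{k-1}-z\|^2=2u_k(z)-\|s_k\|^2. \tag{3}$$

### 2.2 Subdifferentials and the subgradient flow

For a proper convex function $\phi$, a point $x\in\operatorname{dom}\phi$ and $\epsilon\ge0$, the set $\partial_\epsilon\phi(x)$ consists of the vectors $v$ such that $\phi(z)\ge\phi(x)+\langle v,z-x\rangle-\epsilon$ for all $z$. We write $\partial\phi=\partial_0\phi$.

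**Theorem 1** [7, Chapter III], [18] *Let $f$ be proper, lower semicontinuous and convex, and let $x\in\operatorname{dom}f$. There is a unique curve $X(t)=S(t)x$, $t\ge0$, absolutely continuous on bounded intervals, such that $X(0)=x$ and $-\dot X(t)\in\partial f(X(t))$ for almost every $t$. Moreover, $f(X(t))$ decreases to $\inf f$, we have $\int_0^\infty\|\dot X\|^2dt=f(x)-\inf f$, and $\|X(t)-z\|$ is nonincreasing for every minimizer $z$.*

**Lemma 2** [17] *Let $Z\subset\mathcal H$ be nonempty. If $\|x_k-z\|$ converges for each $z\in Z$, and all weak cluster points of $\{x_k\}$ lie in $Z$, then $\{x_k\}$ converges weakly to a point of $Z$.*

## 3 The algorithm

At iteration $k$, let $\bar x_k=x_k-\alpha_k\nabla f_0(x_k)+\beta_ks_k$. The point $\operatorname{prox}_{\alpha_kf_1}(\bar x_k)$ minimizes

$$h_k(y)=\Big\langle\nabla f_0(x_k)-\frac{\beta_k}{\alpha_k}s_k,\,y-x_k\Big\rangle+\frac1{2\alpha_k}\|y-x_k\|^2+f_1(y)-f_1(x_k).$$

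---

**Algorithm 1** Phila [6] with fixed metric

INPUT: $x_0\in\operatorname{dom}f_1$, $\delta,\sigma\in(0,1)$, $\gamma>0$, $0<\alpha_{\min}\le\alpha_{\max}$, $\beta_{\max}>0$, $\tau\ge0$.

FOR $k=0,1,\dots$

STEP 1. Pick any $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\beta_k\in[0,\beta_{\max}]$.

STEP 2. Find $y_k$ such that $\Delta_k=h_k(y_k)\le0$ and

$$\xi_k:=(\bar x_k-y_k)/\alpha_k\in\partial_{\epsilon_k}f_1(y_k),\qquad \epsilon_k=\tfrac\tau2|\Delta_k|. \tag{4}$$

STEP 3. Put $d_k=y_k-x_k$ and $\psi_k(\lambda)=f(x_k+\lambda d_k)+\frac\gamma2\lambda^2\|d_k\|^2$.

STEP 4. With $\Phi_k$ as in (2), let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that

$$\min\{\psi_k(\lambda),\psi_k(1)\}\le\Phi_k+\sigma\lambda\Delta_k .$$

STEP 5. Put $\hat\lambda_k=1$ if $\psi_k(1)\le\psi_k(\lambda_k)$, and $\hat\lambda_k=\lambda_k$ otherwise. Set $x_{k+1}=x_k+\hat\lambda_kd_k$.

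---

We call $a_k=\hat\lambda_k\alpha_k$ and $b_k=\hat\lambda_k\beta_k$ the *accepted* parameters.

**Remark 3** (Relation with [6]) Algorithm 1 restricts the original method in two ways. First, the scaling matrices equal the identity, as in most experiments of [6]. Second, (4) is an inexactness condition of the type studied in [21], and it is stronger than condition (10) of [6]. It holds for the exact proximal point. It also holds for the output of the inner solver of [6], as shown in Appendix A.

## 4 Convergence analysis

The following assumptions are in force throughout this section.

- **[A1]** $f_1:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- **[A2]** $f_0:\mathcal H\to\mathbb R$ is convex and continuously differentiable.
- **[A3]** $\nabla f_0$ is $L$-Lipschitz on $\operatorname{dom}f_1$.

We first isolate the three properties of the algorithm on which the analysis rests.

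**Lemma 4** *The line-search terminates. There are vectors $g_k$, and a constant $C\ge1$ depending only on $L,\delta,\sigma,\gamma,\alpha_{\min},\alpha_{\max},\beta_{\max},\tau$, such that for all $k\ge0$:*

- **[H1]** $s_{k+1}=b_ks_k-a_kg_k$, *with* $1/C\le a_k\le C$ *and* $0\le b_k\le C$;
- **[H2]** $f(x_k)\le\Phi_k$ *and* $\|s_{k+1}\|^2\le C(\Phi_k-\Phi_{k+1})$;
- **[H3]** $f(z)\ge\Phi_{k-1}-C\eta_k+\langle g_k,z-x_k\rangle$ *for all* $z\in\mathcal H$.

*Proof* Set $g_k=\nabla f_0(x_k)+\xi_k$, so that $d_k=\beta_ks_k-\alpha_kg_k$. The definition of $h_k$ gives

$$\Delta_k=f_1(y_k)-f_1(x_k)-\langle\xi_k,d_k\rangle-\frac{\|d_k\|^2}{2\alpha_k}.$$

Hence (4) and the convexity of $f_0$ yield, for all $z$,

$$f(z)\ge f(x_k)+\langle g_k,z-x_k\rangle+\frac{\|d_k\|^2}{2\alpha_k}-\Big(1+\frac\tau2\Big)|\Delta_k|. \tag{5}$$

Taking $z=x_k$, we get $\|d_k\|^2\le\alpha_{\max}(2+\tau)|\Delta_k|$.

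Next we argue as in [6, Lemma 12]. For $\lambda\in(0,1]$, the Descent Lemma, the convexity of $f_1$ and Young's inequality give

$$\psi_k(\lambda)\le f(x_k)+\lambda\Delta_k+\lambda\frac{\beta_k}{\alpha_k}\langle s_k,d_k\rangle+\frac{L+\gamma}2\lambda^2\|d_k\|^2\le\Phi_k+\lambda(1-\kappa\lambda)\Delta_k,$$

where $\kappa=\frac12\alpha_{\max}(2+\tau)\big(L+\gamma+\beta_{\max}^2/(\gamma\alpha_{\min}^2)\big)$. Therefore

$$\hat\lambda_k\ge\lambda_k\ge\lambda_{\min}:=\min\{1,\delta(1-\sigma)/\kappa\},$$

which proves [H1]. STEPS 4–5 give $\Phi_k-\Phi_{k+1}\ge\sigma\lambda_{\min}|\Delta_k|$, and [H2] follows. Finally, both $|\Delta_k|$ and

$$\Phi_{k-1}-f(x_k)=\Phi_{k-1}-\Phi_k+\tfrac\gamma2\|s_k\|^2$$

are bounded by a constant times $\eta_k$. Thus (5) implies [H3]. □

We can now state the main result and its consequences.

**Theorem 5** *Assume [A1]–[A3]. There are $K\ge1$, $p\ge0$ and $\rho\in(0,1)$, depending only on the constant $C$ of Lemma 4, such that every run of Algorithm 1 has the following properties.*

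*(i) If $0\le m\le N$ and $\eta_N>0$, then $\prod_{k=m}^{N-1}b_k\le K\rho^{N-m}(\eta_m/\eta_N)^p$.*

*(ii) If $0\le m\le N$, then $\eta_N\le K\eta_m$.*

*(iii) There are times $t_k$, with $t_0=0$ and $1/K\le t_{k+1}-t_k\le K$, such that*

$$\|x_N-S(t_N-t_m)x_m\|^2\le K(\Phi_{m-1}-\Phi_N)\qquad\text{for all }0\le m<N. \tag{6}$$

**Corollary 6** *Assume [A1]–[A3] and let $f^*=\inf f$. Every run of Algorithm 1 satisfies $f(x_k)\to f^*$. Moreover, the following hold.*

*(i) If $f$ has a minimizer, then $\{x_k\}$ converges weakly to one. With $K$ depending only on $C$,*

$$f(x_N)-f^*\le\frac KN\Big(\operatorname{dist}(x_0,\operatorname{argmin}f)^2+f(x_0)-f^*\Big),\qquad N\ge1.$$

*In addition, $f(x_N)-f^*=o(1/N)$ and $\|x_{N+1}-x_N\|=o(1/N)$.*

*(ii) Suppose that $f$ has a minimizer. If $S(t)x$ converges strongly for every $x\in\operatorname{dom}f$, then every run converges strongly. Otherwise, there is a starting point from which no admissible choice of $\{\alpha_k\}$, $\{\beta_k\}$ gives strong convergence.*

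*(iii) If $f^*$ is finite and not attained, then $\|x_k\|\to\infty$, while $x_k-S(t_k)x_0$ stays bounded. In particular, if $S(t)x_0/\|S(t)x_0\|$ converges, then $x_k/\|x_k\|$ has the same limit.*

The first alternative in (ii) holds, for example, when $f$ is even [8]. The second one also occurs [3].

The proofs use only [H1]–[H3] and the fact that $f$ is proper, convex and lower semicontinuous. From now on, $K\ge1$ denotes a constant which depends only on $C$ and may change from line to line. Constants with a subscript stay fixed. We set

$$\pi_{m,N}=\prod_{k=m}^{N-1}b_k,\qquad A=4C^6,\qquad\theta=\frac1{2A}.$$

By [H2], the Cauchy–Schwarz inequality and telescoping, for $k<N$ we have

$$\|s_k\|^2+\|s_{k+1}\|^2\le C\eta_k,\qquad\|x_k-x_N\|^2\le C(N-k)E_{k,N},\qquad\sum_{j=k}^{N-1}\eta_j\le2E_{k,N}. \tag{7}$$

**Lemma 7** *For $z\in\operatorname{dom}f$, $N>k$ and $j\ge k$,*

$$u_{k+1}(z)\le b_ku_k(z)+a_k\big(f(z)-\Phi_{k-1}\big)+2C^2\eta_k, \tag{8}$$

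$$E_{k,N}\le A(N-k)\eta_k, \tag{9}$$

$$\eta_j\le2(j-k+1)^{-\theta}E_{k,j+1}. \tag{10}$$

*Proof* By [H1], $u_{k+1}(z)=b_ku_k(z)+a_k\langle g_k,z-x_k\rangle+\|s_{k+1}\|^2$. Thus [H3] and (7) give (8).

From [H1] and (7) we obtain $\|g_k\|^2\le2C^5\eta_k$. Then [H3] with $z=x_N$ gives

$$E_{k,N}\le C\eta_k+\sqrt{2C^6(N-k)\eta_kE_{k,N}}\le C\eta_k+C^6(N-k)\eta_k+\tfrac12E_{k,N},$$

which implies (9).

For $i\le j-2$, inequality (9) yields

$$E_{i+2,j+1}=E_{i,j+1}-\eta_i\le E_{i,j+1}\exp\Big(-\frac1{A(j+1-i)}\Big).$$

Apply this for $i=k,k+2,\dots$ as long as $i\le j-2$. Since $1/r\ge\frac12\log\frac{r+2}r$, the corresponding numbers $1/(j+1-i)$ have sum at least $\frac12\log\frac{j-k+3}4$. This bound also holds when the sum is empty. Hence

$$\eta_j=E_{j,j+1}\le\Big(\frac4{j-k+3}\Big)^\theta E_{k,j+1},$$

and (10) follows. □

If $\eta_k=0$ for some $k$, then (9) shows that all later $\eta_j$ vanish. In this case the iterates are constant from $k-1$ on, $g_k=0$, and [H2]–[H3] give $\Phi_{k-1}=\min f$.

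Call $[m,N)$ a *window* if $\eta_m>0$ and $\eta_k\ge\eta_m/2$ for all $k\in[m,N)$. Any interval on which $\eta_k>0$ has a *greedy splitting* into windows $[m_i,m_{i+1})$. Here $m_{i+1}$ is the first index after $m_i$ with $\eta_{m_{i+1}}<\eta_{m_i}/2$, and the last window, if there is one, runs to the end of the interval.

The next result is the damping estimate. The idea is that, on a final portion of a long window, the iterates move towards the last one. Without friction, their speed in that direction would exceed what [H2] permits.

**Proposition 8** *There are $K_0\ge1$ and $c_0>0$, depending only on $C$, such that $\pi_{m,N}\le K_0e^{-c_0(N-m)}$ for every window $[m,N)$. Moreover, Theorem 5(i) holds.*

*Proof* Write $T=N-m$, $\eta=\eta_m$, $E_k=E_{k,N}$ and $u_k=u_k(x_N)$. For $k\in[m,N)$, inequalities (7), (9) and (10) give

$$E_k\ge\tfrac14(N-k)\eta,\qquad\eta_k\le2AT^{1-\theta}\eta,\qquad\sum_{j=m}^{N-1}\eta_j\le2AT\eta. \tag{11}$$

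Set

$$r=\lceil32AC^3T^{1-\theta}\rceil,\qquad\ell=\lfloor T/(3C^3)\rfloor,\qquad q=N-\ell,$$

and suppose that $T$ is so large that $\ell\ge r+2$. For $m\le k\le N-r$, (11) implies $\eta_k\le E_k/(4C^3)$. Since $f(x_N)\le\Phi_N$, we deduce from (8) and (7) that

$$u_{k+1}\le b_ku_k-\frac{E_k}{2C},\qquad\|s_k\|^2\le\frac{E_k}{4C^2}\qquad(m\le k\le N-r). \tag{12}$$

We claim that $u_{q+1}\le0$. If not, then (12) and $0\le b_k\le C$ give $u_k\ge E_k/(2C^2)>0$ successively for $k=q,q-1,\dots,m$. For these indices, $2u_k-\|s_k\|^2\ge E_q/(2C^2)$. Summing (3) and using (7), we find

$$(T-\ell+1)\frac{E_q}{2C^2}\le\|x_q-x_N\|^2\le C\ell E_q .$$

This gives $T<3C^3\ell$, contrary to the choice of $\ell$. The claim is proved.

Put $v_k=-u_k$. By the claim and (12), $v_{k+1}\ge b_kv_k+E_k/(2C)>0$ for $q+1\le k\le N-r$. On the other hand, (7) and (11) give

$$v_{k+1}\le\|s_{k+1}\|\,\|x_{k+1}-x_N\|\le C\sqrt{\eta_k(N-k)E_k}\le2CE_k\sqrt{\eta_k/\eta}.$$

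Consequently, for $q+2\le k\le N-r$,

$$b_k\le\frac{v_{k+1}}{v_k}\Big(1-\frac{E_k}{2Cv_{k+1}}\Big)\le\frac{v_{k+1}}{v_k}\exp\Big(-\frac1{4C^2}\sqrt{\frac\eta{\eta_k}}\Big).$$

We multiply these $n=\ell-r-1$ inequalities. The quotients telescope to $v_{N-r+1}/v_{q+2}\le4C^2\sqrt{2AT}$. By Jensen's inequality and (11), $\sum_k\sqrt{\eta/\eta_k}\ge n^{3/2}/\sqrt{2AT}$. Each of the other $r+1$ factors of $\pi_{q,N}$ is at most $C$. Hence

$$\pi_{q,N}\le4C^{r+3}\sqrt{2AT}\,\exp\Big(-\frac{(\ell-r-1)^{3/2}}{4C^2\sqrt{2AT}}\Big).$$

As $T\to\infty$, we have $r=o(T)$ and $\ell\sim T/(3C^3)$. So there are $T_0$ and $c_0>0$, depending only on $C$, such that $T\ge T_0$ implies $\ell\ge r+2$ and $\pi_{q,N}\le e^{-c_0\ell}$. Since $[m,q)$ is a shorter window, induction on $T$ proves the first assertion with $K_0=(Ce^{c_0})^{T_0}$.

Now let $m<N$ be arbitrary, with $\eta_N>0$. Suppose that the greedy splitting of $[m,N)$ has $J+1$ windows, the last one starting at $m_J$. By (9), $\eta_N\le E_{m_J,N+1}\le A(N-m+1)\eta_{m_J}$. Hence

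$$2^J\le\eta_m/\eta_{m_J}\le A(N-m+1)\eta_m/\eta_N .$$

With $p=\log_2K_0$, we obtain

$$\pi_{m,N}\le K_0^{J+1}e^{-c_0(N-m)}\le K_0A^p(N-m+1)^pe^{-c_0(N-m)}(\eta_m/\eta_N)^p.$$

This proves Theorem 5(i) with $\rho=e^{-c_0/2}$. □

Because of the damping, each step in a window can be read as an approximate proximal step on $f$.

**Lemma 9** *Let $[m,N)$ be a window and let $\bar\eta=\max_{k\in[m,N)}\eta_k$. For $k\in[m,N)$ define*

$$\Gamma_k=\sum_{j=m}^ka_j\pi_{j+1,k+1},\qquad\omega_k=\pi_{m,k+1}\|s_m\|.$$

*Then $1/C\le\Gamma_k\le K(\bar\eta/\eta_k)^p$ and $\sum_{k=m}^{N-1}\omega_k\le K\sqrt{\eta_m}$. For all $z\in\operatorname{dom}f$,*

$$u_{k+1}(z)\le\Gamma_k\big(f(z)-\Phi_k+K\bar\eta\big)+\omega_k\|x_{k+1}-z\|. \tag{13}$$

*Proof* Clearly $\Gamma_k\ge a_k\ge1/C$. For $m\le j<k$, Theorem 5(i) gives

$$\pi_{j+1,k+1}\le C\pi_{j+1,k}\le K\rho^{k-j-1}(\bar\eta/\eta_k)^p,$$

and the upper bound on $\Gamma_k$ follows. The bound on $\sum\omega_k$ follows from Proposition 8 and (7).

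Since all $b_j$ are nonnegative, we can iterate (8). Using $\Phi_{j-1}\ge\Phi_k$ for $j\le k$, we get

$$u_{k+1}(z)\le\pi_{m,k+1}u_m(z)+\Gamma_k\big(f(z)-\Phi_k+2C^3\bar\eta\big).$$

Moreover, $u_m(z)\le\|s_m\|\,\|x_{k+1}-z\|+C(k+1-m)\bar\eta$. Proposition 8 shows that $(k+1-m)\pi_{m,k+1}\le K$. Together with $\Gamma_k\ge1/C$, this proves (13). □

To make use of (13), we must rule out large increases of $\eta_k$ inside a window. We do so through an approximate Hermite–Hadamard inequality for $\Phi_k$. It is a discrete counterpart of the convexity of $t\mapsto f(S(t)x)$.

**Proposition 10** *There is $M\ge1$, depending only on $C$, such that $\eta_k\le M\eta_m$ whenever $k\ge m$.*

*Proof* By the greedy splitting, it suffices to prove $\bar\eta\le M\eta_m$ for a window $[m,N)$. After shortening the window, we may assume $\bar\eta=\eta_{N-1}$. Define

$$\varphi_k=\Phi_k-\Phi_N,\qquad W_j=\sum_{k=j}^{N-1}\Gamma_k\ge\frac{N-j}C.$$

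Fix $j\in[m,N)$ and let $z=(x_j+x_N)/2$. Then $f(z)\le\Phi_N+\varphi_j/2$. Since $\|x_N-z\|=\|x_j-z\|$, identity (3) gives $\sum_{k=j}^{N-1}u_{k+1}(z)\ge0$. For these $k$ we also have $\|x_{k+1}-z\|\le(N-j)\sqrt{C\bar\eta}$, so that

$$\sum_{k=j}^{N-1}\omega_k\|x_{k+1}-z\|\le K\bar\eta W_j .$$

Summing (13), we find $K_1\ge1$, depending only on $C$, such that

$$\sum_{k=j}^{N-1}\Gamma_k\varphi_k\le W_j\Big(\frac{\varphi_j}2+\varepsilon\Big),\qquad\text{where }\varepsilon=K_1\bar\eta. \tag{14}$$

Let $I_j=\sum_{k=j}^{N-1}\Gamma_k(\varphi_k-2\varepsilon)$. Inequality (14) says that $\varphi_j-2\varepsilon\ge2I_j/W_j$. Suppose that $I_{j+1}>0$. Then $I_j>0$, because $\varphi_k$ is nonincreasing, and

$$I_{j+1}=I_j-\Gamma_j(\varphi_j-2\varepsilon)\le I_j\Big(1-\frac{2\Gamma_j}{W_j}\Big)\le I_j\frac{W_{j+1}^2}{W_j^2}.$$

By backward induction and (9), every $l\in[m,N)$ with $I_l>0$ satisfies

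$$\frac{I_l}{W_l^2}\le\frac{I_m}{W_m^2}\le\frac{\varphi_m}{W_m}\le AC\eta_m. \tag{15}$$

We now choose $l$ at a bounded distance from $N$. By (10),

$$\varphi_k=E_{k+1,N}\ge\tfrac12(N-k-1)^\theta\bar\eta\qquad(m\le k\le N-2).$$

Hence $\varphi_k\ge6\varepsilon$ for $m\le k<N-n_0$, where $n_0=\lceil(12K_1)^{1/\theta}\rceil$. By (9), $\bar\eta\le E_{k,N}\le A(N-k)\eta_k$. Lemma 9 then provides $K_2\ge1$, depending only on $C$, such that $W_{N-n}\le K_2n^{p+1}$ for $1\le n\le N-m$.

Let $n_1=\lceil2CK_2n_0^{p+1}\rceil$. If $N-m<n_1$, then (9) gives $\bar\eta\le An_1\eta_m$. Otherwise take $l=N-n_1$. Then $W_l\ge n_1/C\ge2W_{N-n_0}$, and so

$$I_l\ge6\varepsilon(W_l-W_{N-n_0})-2\varepsilon W_l\ge\varepsilon W_l>0 .$$

Now (15) yields $\bar\eta\le\varepsilon\le ACW_l\eta_m\le ACK_2n_1^{p+1}\eta_m$. □

**Proposition 11** *There are numbers $\Gamma_k\in[1/C,K]$ and $\omega_k\ge0$ such that $\sum_{k\ge m}\omega_k\le K\sqrt{\eta_m}$ for every $m\ge0$, and*

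$$u_{k+1}(z)\le\Gamma_k\big(f(z)-\Phi_k\big)+K\eta_k+\omega_k\|x_{k+1}-z\| \tag{16}$$

*for all $k\ge0$ and $z\in\operatorname{dom}f$.*

*Proof* If $\eta_k=0$, then $s_{k+1}=0$ and $\Phi_k=\min f$, so we can take $\Gamma_k=1$ and $\omega_k=0$.

Split the remaining indices greedily into windows starting at $m_0=0,m_1,\dots$, and define $\Gamma_k,\omega_k$ on each window as in Lemma 9. These numbers do not depend on the right endpoint. Thus the lemma also applies to an infinite last window, through its finite initial parts.

On the $i$-th window, Proposition 10 gives $\eta_{m_i}/2\le\eta_k\le M\eta_{m_i}$. Therefore $\bar\eta\le2M\eta_k$ and $\Gamma_k\le K$, and (13) implies (16). If $m$ lies in the $i$-th window, then $\eta_{m_{j+1}}<\eta_{m_j}/2$ gives

$$\sum_{k\ge m}\omega_k\le K\sum_{j\ge i}\sqrt{\eta_{m_j}}\le K\sqrt{\eta_{m_i}}\le K\sqrt{\eta_m}.\qquad\square$$

*Proof of Theorem 5* Parts (i) and (ii) are contained in Propositions 8 and 10. For (iii), set $t_0=0$ and $t_{k+1}=t_k+\Gamma_k$, with $\Gamma_k$ from Proposition 11. Let $Y$ be the piecewise affine curve with $Y(t_k)=x_k$, and let $X(t)=S(t-t_m)x_m$.

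Fix $k\in[m,N)$. For almost every $t\in(t_k,t_{k+1})$, the subgradient inequality, convexity and [H2] give

$$\langle-\dot X,Y-X\rangle\le f(Y)-f(X)\le\Phi_k-f(X).$$

Next apply (16) with $z=X(t)$. Since $\|x_{k+1}-Y\|\le\sqrt{C\eta_k}$ and $\omega_k\le K\sqrt{\eta_k}$, we get

$$\Gamma_k\langle\dot Y,Y-X\rangle\le u_{k+1}(X)\le\Gamma_k\big(f(X)-\Phi_k\big)+K\eta_k+\omega_k\|Y-X\|.$$

When the two inequalities are combined, the function values cancel:

$$\frac12\frac d{dt}\|Y-X\|^2\le\frac{K\eta_k+\omega_k\|Y-X\|}{\Gamma_k}.$$

Let $R=\max_{[t_m,t_N]}\|Y-X\|$. We integrate from $t_m$, where $Y=X$, and use (7) together with $\eta_m\le E_{m,N}$. This gives $R^2\le KE_{m,N}+KR\sqrt{E_{m,N}}$. Hence $R^2\le KE_{m,N}$, which proves (6). □

*Proof of Corollary 6* Let $N\ge1$ and $f(z)\le\Phi_N$. Put $G=f(x_0)-f(z)$ and $R=\max_{0\le n\le N}\|x_n-z\|$. Summing (16) and using (3) and (7), we obtain, for $n\le N$,

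$$\frac12\|x_n-z\|^2+\frac1C\sum_{k=0}^{n-1}\big(\Phi_k-f(z)\big)\le\frac12\|x_0-z\|^2+KG+KR\sqrt G .$$

It follows first that $R^2\le K(\|x_0-z\|^2+G)$, and then that

$$\sum_{k=0}^{N-1}\big(\Phi_k-f(z)\big)\le K\big(\|x_0-z\|^2+f(x_0)-f(z)\big). \tag{17}$$

If $\lim_k\Phi_k>f(z)$ for some $z$, the left side would be unbounded in $N$. Thus $\Phi_k\to f^*$ and $f(x_k)\to f^*$. By weak lower semicontinuity, every weak cluster point of $\{x_k\}$ is a minimizer.

(i) For a minimizer $z$, (6) and Theorem 1 give

$$\|x_N-z\|\le\|x_m-z\|+\sqrt{K(\Phi_{m-1}-f^*)}\qquad(m<N).$$

Hence $\limsup_N\|x_N-z\|\le\liminf_m\|x_m-z\|<\infty$, and Lemma 2 applies. By (17), the nonincreasing sequence $\Phi_k-f^*$ is summable, and both estimates on the values follow. Finally, Theorem 5(ii) and (7) give

$$\tfrac N2\eta_N\le K\sum_{k=\lceil N/2\rceil}^N\eta_k\le2K\big(\Phi_{\lceil N/2\rceil-1}-f^*\big)=o(1/N).$$

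Therefore $\|s_{N+1}\|\le\sqrt{C\eta_N}=o(1/N)$.

(ii) Suppose that all trajectories of the flow converge strongly. Then (6) gives, for every $m$,

$$\limsup_{N,N'\to\infty}\|x_N-x_{N'}\|\le2\sqrt{K(\Phi_{m-1}-f^*)},$$

so $\{x_k\}$ is a Cauchy sequence.

Otherwise, some trajectory $X$ has $\Omega=\limsup_{t,t'\to\infty}\|X(t)-X(t')\|\in(0,\infty)$. Choose $x_0=X(\bar t)$ with $K(f(x_0)-f^*)\le\Omega^2/16$, where $K$ is the constant in (6). Since $\dot X\in L^2$ and $1/K\le t_{k+1}-t_k\le K$, the sequence $X(\bar t+t_k)$ has the same limiting oscillation $\Omega$. By (6), every run from $x_0$ has limiting oscillation at least $\Omega/2$.

(iii) There are no weak cluster points, so $\|x_k\|\to\infty$. The other assertions follow from (6) with $m=0$. □

**Remark 12** The factor $(\eta_m/\eta_N)^p$ in Theorem 5(i) cannot be omitted. Take $f_0(x)=x^2/2$, $f_1=0$, $\tau=0$, $x_0=1$ and $3\gamma+2\sigma\le1$. Let $\alpha_0=3/2$, $\alpha_k=15/2$ for $k\ge1$, and $\beta_k=2$. Then all unit steps are accepted and $x_k=(-1/2)^k$, so $\pi_{0,N}=2^N$.

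**Remark 13** For fixed scalar inputs, no parameter rule improves the worst-case order $1/N$ in Corollary 6(i). Take $f_1=0$, $f_0(x)=\mu x^2/2$ and $x_0=1$, where $\mu=1/(2CN)$ and $N$ is so large that $\mu\le L$. By (7), $|x_N-1|^2\le1/4$. Hence $f(x_N)\ge1/(16CN)$.

## 5 Negative inertial parameters

The rule (37) of [6] replaces the inertial parameter whenever the spectral conjugate gradient formula returns a negative value. The line-search itself does not need this safeguard, since the proof of Lemma 4 uses the sign of $\beta_k$ only to conclude that $b_k\ge0$. Negative values are also admitted in KL analyses such as [12]. For our results, however, the sign is essential.

**Theorem 14** *Let $0<\nu<1$ and $B>0$ satisfy $\nu(1+B)>1$, for instance $\nu=B=0.7$. Consider Algorithm 1 with $f_1=0$, $\tau=0$, $\alpha_k=1$ and*

$$(\beta_0,\beta_1,\beta_2,\dots)=(0,-\nu,B,\;0,-\nu,B,\;\dots).$$

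*There are $L,\sigma_0,c_1>0$ such that the following hold whenever $\sigma+\gamma\le\sigma_0$.*

*(i) There are a convex function on $\ell^2$, with $L$-Lipschitz gradient and a minimizer, and a starting point for which $\lambda_k=1$ for all $k$ and $\|x_k\|\to\infty$.*

*(ii) For every $\epsilon>0$ there are a convex function $f$ on $\mathbb R^2$ with $L$-Lipschitz gradient, and a point $x_0$ with $f(x_0)-\min f\le\epsilon$, such that some iterate has distance at least $c_1$ from $\{S(t)x_0:t\ge0\}$.*

*Proof* *A cycle in the plane.* Let $\chi=(2+B)/(\nu(1+B)-1)$. Since $\nu<1$, we have $\chi>1+2/B$. For $c\in(0,1)$, put $P=(\chi c,-1)$, $Q=(c,-1)$ and

$$w_0=-P,\qquad w_1=-\nu w_0-Q,\qquad w_2=Bw_1-Q.$$

These are the three steps produced by the successive gradients $P,Q,Q$. Their second coordinates are $1$, $1-\nu$ and $1+B(1-\nu)$, with sum $W>1$.

Let $\zeta_i=\sum_{l<i}w_l$ for $0\le i\le3$. The choice of $\chi$ gives $\zeta_3=(0,W)$. The first coordinates of $\zeta_1$ and $\zeta_2$ are $-\chi c$ and $-c(B\chi-1)/(1+B)$, and both are negative. Fix $c$ so small that $\langle Q,w_i\rangle<0$ for $i=0,1,2$. Then choose $\kappa\in(0,1)$ with

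$$\langle Q,w_i\rangle\le-6\kappa\quad(i=0,1,2),\qquad\langle P-Q,\zeta_i\rangle\le-2\kappa\quad(i=1,2). \tag{18}$$

*The sequence.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. For $v=(v',v'')\in\mathbb R^2$ and $j\ge1$, write $v^j=v'e_0+v''e_j$. Choose positive integers $n_j$ such that the numbers $\varepsilon_j=c/(n_jW)$ satisfy $\varepsilon_{j+1}\le\kappa\varepsilon_j^2$. Let $o_j=e_0+c(e_1+\dots+e_{j-1})$. Stage $j$ consists of the points

$$x=o_j+\varepsilon_j(n\zeta_3+\zeta_i)^j,\qquad0\le n<n_j,\quad i=0,1,2,$$

in lexicographic order of $(n,i)$. It starts at $o_j$, its steps are $\varepsilon_jw_i^j$, and its last step leads to $o_{j+1}$. We will show that the algorithm, started at $x_0=e_0$, runs through these stages.

*The function.* Define the affine functions

$$\mathcal P_j(x)=\varepsilon_j\langle P^j,x-o_{j+1}\rangle-\kappa\varepsilon_j^2,\qquad\mathcal Q_j(x)=\varepsilon_j\langle Q^j,x-o_{j+1}\rangle-2\kappa\varepsilon_j^2 .$$

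Let $F$ be the supremum of all these functions and of zero. The slopes are bounded, and each $\mathcal P_j,\mathcal Q_j$ is negative at the origin. So $F$ is convex and Lipschitz, with $F(0)=0=\min F$. Set $L=2\|P\|^2/\kappa$ and

$$f(x)=\min_y\Big\{F(y)+\frac L2\|y-x\|^2\Big\}.$$

This Moreau envelope is convex, has an $L$-Lipschitz gradient, and satisfies $f(0)=0=\min f$.

*The gradients.* Let $x$ be the point of stage $j$ with indices $(n,i)$. Using (18) and $\langle x,e_0\rangle\le1$, we find:

- $\mathcal Q_j(x)\ge4\kappa\varepsilon_j^2$, because at least one step of the stage remains;
- $\mathcal P_j(x)-\mathcal Q_j(x)$ equals $\kappa\varepsilon_j^2$ if $i=0$, and is at most $-\kappa\varepsilon_j^2$ if $i=1,2$;
- $\mathcal P_l(x),\mathcal Q_l(x)\le-\kappa\varepsilon_l^2$ for $l<j$;
- $\mathcal P_l(x),\mathcal Q_l(x)\le c\varepsilon_l\le\kappa\varepsilon_j^2$ for $l>j$.

Thus the maximal piece at $x$ is $\mathcal P_j$ if $i=0$, and $\mathcal Q_j$ otherwise. It exceeds zero by at least $4\kappa\varepsilon_j^2$, and any other piece of index $l$ by at least $\kappa\max\{\varepsilon_l,\varepsilon_j\}^2$.

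Let $g$ be the slope of this piece. Moving from $x$ to $x-g/L$ changes a piece of index $l$ by at most $\varepsilon_l\varepsilon_j\|P\|^2/L=\kappa\varepsilon_l\varepsilon_j/2$. So the same piece remains maximal, and $g\in\partial F(x-g/L)$. It follows that $\nabla f(x)=g$ and $f(x)=F(x)-\|g\|^2/(2L)$. In particular,

$$\mathcal Q_j(x)-\tfrac14\kappa\varepsilon_j^2\le f(x)\le\mathcal Q_j(x)+\kappa\varepsilon_j^2 . \tag{19}$$

The gradients in each cycle are therefore $\varepsilon_jP^j,\varepsilon_jQ^j,\varepsilon_jQ^j$. Since each cycle begins with $\beta_k=0$, unit steps reproduce the proposed sequence.

*The line-search.* By (18) and (19), a step between two points of stage $j$ decreases $f$ by at least $4\kappa\varepsilon_j^2$. The last step of the stage decreases it by at least $2\kappa\varepsilon_j^2$, because $f(o_{j+1})\le c\varepsilon_{j+1}\le\kappa\varepsilon_j^2$. Here $\Delta_k=-\|d_k\|^2/2$. So every unit step is accepted if

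$$\sigma+\gamma\le\sigma_0:=4\kappa/\max_i\|w_i\|^2 .$$

Points of stage $j$ satisfy $\|x\|^2\ge(j-1)c^2$, which proves (i).

For (ii), work in the plane spanned by $e_0,e_1$ and keep only the pieces $0,\mathcal P_1,\mathcal Q_1$. The same argument shows that the iterates reach $o_2$, whose norm is $\sqrt{1+c^2}$. The flow from $e_0$ stays in the unit ball, because the origin is a minimizer. We can thus take $c_1=\sqrt{1+c^2}-1$. Finally, $f(x_0)\le c\varepsilon_1\le\epsilon$ when $n_1$ is large. □

## 6 Conclusions and future work

On convex problems with a fixed metric, the line-search of Phila supplies the friction that other inertial schemes obtain from restrictions on their parameters. Every admissible rule follows the subgradient flow in the sense of (6), and inherits its convergence properties. By Theorem 14, sufficient decrease alone does not give this conclusion: the sign of the inertial parameters matters.

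Two questions remain open. The first is whether the constants in Theorem 5 can be taken polynomial in $C$, which would give a useful quantitative limit on the gain obtainable from a parameter rule. The second is which slowly varying metrics preserve the tracking estimate.

## A The inexactness condition

We check that the inner solver of [6, Appendix A], with the identity metric, returns a point admissible for STEP 2. There $f_1=\phi\circ V+\psi$, where $V$ is a bounded linear operator and $\phi,\psi$ are proper, convex and lower semicontinuous. The dual function of $h_k$ is

$$\mathcal D(w)=\min_y\Big\{\frac{\|y-\bar x_k\|^2}{2\alpha_k}+\psi(y)+\langle w,Vy\rangle\Big\}-\phi^*(w)-\frac{\|x_k-\bar x_k\|^2}{2\alpha_k}-f_1(x_k).$$

The minimum is attained at $y=\operatorname{prox}_{\alpha_k\psi}(\bar x_k-\alpha_kV^*w)$. The solver returns this point as soon as $(1+\tau/2)h_k(y)\le\mathcal D(w)$.

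For such a pair, the duality gap is

$$\epsilon:=h_k(y)-\mathcal D(w)=\phi(Vy)+\phi^*(w)-\langle w,Vy\rangle .$$

Hence $V^*w\in\partial_\epsilon(\phi\circ V)(y)$. We also have $(\bar x_k-y)/\alpha_k-V^*w\in\partial\psi(y)$, so $(\bar x_k-y)/\alpha_k\in\partial_\epsilon f_1(y)$. Since $\mathcal D(w)\le h_k(x_k)=0$, the stopping test implies $h_k(y)\le0$ and $\epsilon\le\frac\tau2|h_k(y)|$. This proves (4).
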